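# How Much More to Stock in the Censored Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian newsvendor who cannot observe lost sales should stock at least the myopic quantity. This paper determines how much more. We consider smooth parametric demand families whose parameter vector lies in a compact box and is identified, in a nondegenerate way, by low demands. Neither conjugacy nor likelihood ratio ordering is required. For every prior and horizon, the excess stock is at most a constant times the posterior variance of the full-information order. If the true parameter $\theta$ is interior and the prior has a continuous density that is positive there, the optimal service level in period $n$ of $N$ exceeds the critical fractile by $(\gamma(\theta)+o_P(1))(1/n-1/N)$ as $n\to\infty$, uniformly in $N>n$. The constant $\gamma(\theta)$ is given explicitly by the censored Fisher information and the hazard rate.

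Key words: Inventory, Bayesian dynamic programming, censored demand, exploration, value of information

A retailer who sells out learns only that demand was at least the stock on hand. Extra stock therefore buys information, and a manager needs to know how much of it to buy. Ding and Puterman (1998) proved that in a two period problem with likelihood ratio ordered demand, the optimal first order $y_1^*$ is at least the myopic, or Bayesian newsvendor (BN), order $y_1^{BN}$. Their theorem gives the sign of the difference but not its size.

The sign is now well understood. An early result of this kind is due to Harpaz, Lee and Winkler (1982). The inequality for any finite horizon is treated by Ding, Puterman and Bisi (2002), Lu, Song and Zhu (2005), and Bensoussan, Çakanyıldırım and Sethi (2009). Lu, Song and Zhu (2008) derived it from an explicit first-order condition, which involves the unknown future optimal decisions. Chen and Plambeck (2008) studied nonperishable goods, and Chen (2010) gave upper bounds on the optimal level in that setting for general priors.

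More explicit results use the conjugate models of Braden and Freimer (1991), chiefly Weibull demand of known shape with a gamma prior. Lariviere and Porteus (1999) and Bisi, Dada and Tokdar (2011) obtained recursions for the optimal order. Besbes, Chaneton and Moallemi (2022) bounded the cost of acting myopically in these models. Closest to our question, Chuang and Kim (2023) showed in the conjugate setting that the excess order is proportional to the posterior index of dispersion of mean demand. Lognormal or gamma demand, or Weibull demand of unknown shape, does not have this conjugate structure under censoring.

This paper finds the size of the excess without conjugacy and with any finite number of parameters. Assume the smoothness and identifiability conditions (A1)–(A3) below, on a compact parameter box. Let $q(\theta)$ be the optimal order when $\theta$ is known, and let $\pi_n$ be the posterior in period $n$. We prove that
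$$0\le y_n^*-y_n^{BN}\le C\,\mathrm{Var}_{\pi_n}q(\theta),$$
where $C$ does not depend on the prior, the history or the horizon. Our main result is that, if the true $\theta$ is interior and the prior has a continuous density positive at $\theta$, then
$$y_n^*-y_n^{BN}=\left(\frac{\gamma(\theta)}{f(q(\theta)|\theta)}+o_P(1)\right)\left(\frac1n-\frac1N\right) \tag{1}$$
as $n\to\infty$, uniformly in $N>n$. Here $f$ is the demand density and $\gamma$ is given in (2). Formula (1) covers every remaining horizon, from the two period problem $N=n+1$ to arbitrarily long ones. To our knowledge it is the first exact asymptotic formula for the excess order in nonconjugate models. We drop the ordering hypothesis of Ding and Puterman, but we add compactness and regularity conditions that the sign alone does not need.

Section 1 states the model. Section 2 bounds the optimal order for arbitrary priors, and Section 3 proves (1). Section 4 gives economic consequences, Section 5 gives examples, and Section 6 concludes.

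## 1 The Censored Newsvendor Problem

### 1.1 The Demand Family

Given $\theta$, the demands $X_1,\dots,X_N$ are iid with density $f(x|\theta)$ on $(0,\infty)$. Write $F$ for the distribution function, $S=1-F$, and $\lambda=f/S$ for the hazard rate. In period $n$ the newsvendor orders $y_n\ge0$ units of a perishable good and observes $\min(X_n,y_n)$. The unit cost $c$, salvage value $h$ and shortage penalty $p$ satisfy $h<c<p$. The objective is to minimize total expected cost under a prior $\pi_1$.

Let $k=(p-c)/(p-h)$ and $q(\theta)=F^{-1}(k|\theta)$. The parameter set $\Theta\subset\mathbb R^d$ is a compact box with nonempty interior, $U$ is an open neighborhood of $\Theta$, and $q_-=\min_\Theta q$. The symbols $\nabla$ and $\partial^\alpha$ denote derivatives in $\theta$. We assume throughout:

**(A1)** $f$ is positive on $(0,\infty)\times U$ and infinitely differentiable in $\theta$. It and all its $\theta$-derivatives are jointly continuous.

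**(A2)** Let $\bar f(x)=\sup_U f(x|\theta)$ and $H_s(x)=1+\max_{1\le|\alpha|\le s}\sup_U|\partial^\alpha\log f(x|\theta)|$. Then $\int_0^\infty (x+H_s(x)^s)\bar f(x)\,dx<\infty$ for every $s\ge1$.

**(A3)** Distinct points of $\Theta$ give distinct densities on $(0,q_-)$. For $\theta\in\Theta$ and $a\ne0$, the function $x\mapsto a\cdot\nabla\log f(x|\theta)$ is not constant on $(0,q_-)$.

These conditions hold for the gamma, Weibull, lognormal and zero-truncated normal families, with one or both parameters unknown, on any compact box inside the usual parameter space. By (A2) we may differentiate under the integral sign. In particular, $q$ is continuously differentiable.

The *score* of an observation censored at $y$ is $\nabla\log f(X|\theta)$ if $X<y$, and $\nabla\log S(y|\theta)$ otherwise. It has mean zero. Its covariance matrix $\Omega(\theta,y)$ is the censored Fisher information. This matrix is continuous in $(\theta,y)$, and by (A3) it is positive definite for $y\ge q_-$. Define
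$$\gamma(\theta)=\tfrac12\Big[\nabla F(y|\theta)^{\top}\,\Omega(\theta,y)^{-1}\,\nabla\log\lambda(y|\theta)\Big]^2\quad\text{evaluated at } y=q(\theta). \tag{2}$$

### 1.2 The Optimality Equations

Up to the factor $p-h$ and a term that no decision affects, the expected cost of ordering $y$ under $\theta$ is the loss
$$\rho(y,\theta)=\int_{q(\theta)}^y(F(x|\theta)-k)\,dx\ \ge0 .$$

Like Bensoussan, Çakanyıldırım and Sethi (2009), we use unnormalized posteriors. For a finite measure $\mu$ on $\Theta$, let $\mu g$ be the measure with density $g$ with respect to $\mu$, and let $\mu(g)=\int g\,d\mu$. We write $f_x,S_y,\lambda_y$ for $f(x|\cdot),S(y|\cdot),\lambda(y|\cdot)$. Put
$$R(\mu,y)=\int\rho(y,\theta)\,d\mu,\qquad r(\mu)=\min_yR(\mu,y),$$
and call the minimizer $y^{BN}(\mu)$. It lies in the range of $q$.

A *belief* is a probability measure on $\Theta$. For a belief $\mu$, let $M_\mu(y)=\int F(y|\theta)\,d\mu$. Then $\partial_yR=M_\mu-k$ and $M_\mu(y^{BN}(\mu))=k$. Let $V_i(\mu)=\int|\theta-\bar\theta|^i\,d\mu$, where $\bar\theta$ is the mean of $\mu$.

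Let $L(\sigma,\mu)$ be the expected total loss of a $T$-period policy $\sigma$, integrated against $\mu$. It is linear in $\mu$. Its minimum over $\sigma$, denoted $W_T(\mu)$, is concave and positively homogeneous. The optimality equations are $W_0=0$ and
$$W_{T+1}(\mu)=\min_{y\ge0}J_T(\mu,y),\qquad J_T=R+I_T,\qquad I_T(\mu,y)=\int_0^yW_T(\mu f_x)\,dx+W_T(\mu S_y). \tag{3}$$
The function $J_T$ is continuous, and $\rho(y,\theta)\to\infty$ uniformly in $\theta$ as $y\to\infty$. So minimizers exist and are bounded for each $T$. An *optimal policy* measurably selects a minimizer after every history. Randomization does not lower $W_T$. We do not assume that minimizers are unique.

Our main object is the cost of following a policy designed for the wrong prior. If $\sigma$ is optimal for $\mu$ over $T$ periods and $g>0$, let
$$D_T(\mu;g)=L(\sigma,\mu g)-W_T(\mu g). \tag{4}$$
This is nonnegative, convex and positively homogeneous in $g$, and it vanishes at $g=1$. Every statement about $D_T$ below holds for every choice of $\sigma$.

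The letter $C$ denotes constants that depend only on the demand family, $\Theta$ and $k$. They never depend on the belief or the horizon.

## 2 Optimal Policies for an Arbitrary Prior

### 2.1 The Value of a Smooth Signal

We first show that any weak, smooth signal about $\theta$ can be produced from ordinary sales data. Its value is then at most the cost of producing it, however long the horizon.

**Lemma 1.** *There are points $x_1,\dots,x_m\in(0,q_-)$ and a smooth, compactly supported map $\Psi:\mathbb R^m\to\mathbb R^d$ such that $\Psi(P(\theta))=\theta$ on $\Theta$, where $P(\theta)=(F(x_i|\theta))_{i\le m}$.*

**Proof.** For each $\theta$ the vectors $\nabla F(x|\theta)$, $0<x<q_-$, span $\mathbb R^d$. Otherwise, differentiating in $x$ would contradict (A3). By compactness, finitely many points make $P$ an immersion at every point of $\Theta$.

This $P$ separates all pairs with $0<|\theta-\theta'|<\delta$, for some $\delta>0$. The pairs at distance at least $\delta$ form a compact set, and by (A3) each is separated by some $F(x|\cdot)$ with $x<q_-$. Finitely many further points therefore make $P$ injective on $\Theta$. An immersion that is injective on a compact set embeds a neighborhood of that set. A partition of unity extends its inverse from $P(\Theta)$ to the required $\Psi$. ∎

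Let $Z_t=(\mathbf 1\{X_t\le x_i\})_{i\le m}$. This vector has mean $P(\theta)$, and it is observed whenever the order is at least $q_-$.

Fix $s=m+3$ and give $C^s(\Theta)$ the submultiplicative norm $\|g\|=\sum_{|\alpha|\le s}\sup|\partial^\alpha g|/\alpha!$. Let $G$ be the open cone of strictly positive functions in $C^s(\Theta)$. For $g\in G$ put
$$[g]=1+\max_{1\le|\alpha|\le s}\sup|\partial^\alpha\log g|.$$
A constant $C_g$ may also depend on upper bounds for $\|g\|$ and $\|1/g\|$.

The next proof constructs a Bernoulli factory in the sense of Keane and O'Brien (1994). Nacu and Peres (2005) relate the running time of such constructions to smoothness. The Poisson product that we use is a standard unbiased estimator (see Beskos et al. 2006).

**Lemma 2.** *There is $\varepsilon\in(0,1/2)$ such that for all $T$, all $\mu$, and all $g$ with $\|g\|\le2\varepsilon$,*
$$0\le 2W_T(\mu)-W_T(\mu(1+g))-W_T(\mu(1-g))\le2r(\mu). \tag{5}$$

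**Proof.** The left inequality is concavity. For the right one, extend $g$ to $\mathbb R^d$ with norm at most $C\|g\|$. Multiply $g\circ\Psi$ by a fixed smooth cutoff that equals 1 on $[0,1]^m$ and is supported in $(-3,3)^m$. The Fourier series of the product gives
$$g(\theta)=\sum_{\omega\in\mathbb Z^m}c_\omega e^{\mathrm i\omega\cdot P(\theta)},\qquad |c_\omega|\le C\|g\|(1+|\omega|)^{-s}.$$
With $A=1+|\omega|_1^2$ we have
$$e^{\mathrm i\omega\cdot P(\theta)}=\sum_{l\ge0}\frac{e^{-A}A^l}{l!}\,E_\theta\prod_{t=1}^l\Big(1+\frac{\mathrm i\,\omega\cdot Z_t}{A}\Big).$$
Each factor has modulus at most $1+1/A$, and $\sum_l(1+l)e^{-A}(A+1)^l/l!=e(A+2)$. Since $s-2>m$, taking real parts gives a countable representation
$$g(\theta)=\sum_iE_\theta\,\phi_i(Z_1,\dots,Z_{l_i}),\qquad \sum_i(1+l_i)\sup|\phi_i|\le C\|g\|.$$
Choose $\varepsilon$ so that the last bound is at most 1.

Consider the following policy. Select the index $i$ with probability $\sup|\phi_i|$, order $y^{BN}(\mu)$ for $l_i$ periods, and then draw a sign $\pm1$ with mean $\phi_i/\sup|\phi_i|$. If no index is selected, draw a fair sign at once. Given $\theta$, the sign has mean $g(\theta)$. After drawing it, start the corresponding optimal $T$-period policy for $\mu(1\pm g)$ afresh. Stop when the horizon is reached.

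The length of the first phase is independent of $\theta$ and has mean at most 1, so this phase costs at most $r(\mu)$. Later demands are independent of the first phase given $\theta$, and losses are nonnegative. The second phase therefore costs at most $\frac12W_T(\mu(1+g))+\frac12W_T(\mu(1-g))$. The total is at least $W_T(\mu)$, which proves (5). ∎

**Lemma 3.** *For all $T$, $\mu$ and $g\in G$,*
$$D_T(\mu;g)\le C\,[g]^{s+1}(\sup g)\,r(\mu).$$
*Moreover, $D_T(\mu;\cdot)$ is Lipschitz with constant $C_g\,r(\mu)$ on a neighborhood of $g$ that does not depend on $T$ or $\mu$.*

**Proof.** The middle expression in (5) equals $D_T(\mu;1+g)+D_T(\mu;1-g)$. So each of these terms is at most $2r(\mu)$ when $\|g\|\le2\varepsilon$.

Let $\|g_0\|\le\varepsilon$, and let $\sigma,\sigma'$ be optimal for $\mu$ and $\mu(1+g_0)$. The functional $\Delta(u)=L(\sigma,\mu u)-L(\sigma',\mu u)$ is linear, and $\Delta(1+g_0)\ge0$. If $\|u\|\le\varepsilon$, then
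$$\Delta(u)\le\Delta(1+g_0+u)\le D_T(\mu;1+g_0+u)\le2r(\mu).$$
By scaling, for all $u\in C^s(\Theta)$,
$$L(\sigma,\mu u)-L(\sigma',\mu u)\le C\|u\|\,r(\mu). \tag{6}$$

Now let $g\in G$ and fix $\theta_1\in\Theta$. We have $\|(g/g(\theta_1))^{1/l}-1\|\le e^{C[g]/l}-1$, which is at most $\varepsilon$ for some positive integer $l\le C[g]$. Let $\sigma_i$ be optimal for $\mu g^{i/l}$, with $\sigma_0=\sigma$. Applying (6) to each consecutive pair gives
$$D_T(\mu;g)=\sum_{i<l}\big[L(\sigma_i,\mu g)-L(\sigma_{i+1},\mu g)\big]\le C\sum_{i<l}\|g^{1-i/l}\|\;r(\mu g^{i/l}).$$
For $0\le v\le1$ we have $\|g^v\|\le C[g]^s(\sup g)^v$ and $r(\mu g^v)\le(\sup g)^vr(\mu)$. This proves the bound. The last assertion follows because a convex function bounded on a ball is Lipschitz on the concentric ball of half the radius. ∎

### 2.2 Bounds on the Optimal Inventory Level

In the next proposition, the inequality $y^*\ge y^{BN}$ is the known result, and (7) is a form of the first-order condition of Lu, Song and Zhu (2008). We include their short proofs because the same argument yields the new bounds.

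**Proposition 1.** *There is a compact interval $K=[q_-,\bar y]$ such that the following hold for every $T$, every belief $\mu$ and every minimizer $y^*$ of $J_T(\mu,\cdot)$.*

*i) $y^{BN}(\mu)\le y^*\le\bar y$.*

*ii) Let $\beta_T(\mu)$ be the Lipschitz constant of $I_T(\mu,\cdot)$ on $K$. Then $\beta_T(\mu)\le Cr(\mu)$ and $y^*-y^{BN}(\mu)\le C\beta_T(\mu)$.*

*iii) The optimal service level satisfies*
$$M_\mu(y^*)-k=D_T(\mu S_{y^*};\lambda_{y^*}). \tag{7}$$

**Proof.** Write $I(y)=I_T(\mu,y)$. For $y<y'$ we have $S_y=S_{y'}+\int_y^{y'}f_x\,dx$. Bound $W_T(\mu S_{y'})$ above by the loss of a policy optimal for $\mu S_y$. Then do the same with the roles of $y$ and $y'$ exchanged. This gives
$$\int_y^{y'}D_T(\mu S_y;f_x/S_y)\,dx\le I(y)-I(y')\le\int_y^{y'}D_T(\mu S_{y'};f_x/S_{y'})\,dx. \tag{8}$$
Thus $I$ is nonincreasing. As $R(\mu,\cdot)$ is strictly decreasing to the left of $y^{BN}$, we get $y^*\ge y^{BN}$.

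Linearity of $L$ gives $W_T(\mu S_y)\ge\int_y^\infty W_T(\mu f_x)\,dx$. Hence, by Lemma 3 and (A2),
$$I(0)-I(y)\le\int_0^\infty D_T(\mu;f_x)\,dx\le Cr(\mu).$$
It follows that $R(\mu,y^*)\le r(\mu)+I(y^{BN})-I(y^*)\le C$. This bounds $y^*$ by a constant $\bar y$ and proves i).

For $x,y'\in K$, the functions $f_x/S_{y'}$ and their reciprocals have bounded norms. So (8) and Lemma 3 give $\beta_T(\mu)\le Cr(\mu)$. Since $f$ is bounded below on $K\times\Theta$,
$$(y^*-y^{BN})^2\le C\,[R(\mu,y^*)-r(\mu)]\le C\beta_T(\mu)\,(y^*-y^{BN}).$$
This proves ii).

For iii), combine optimality of $y^*$ with the left inequality in (8), taking $y=y^*$ and $y'\downarrow y^*$. This gives "$\ge$" in (7). The right inequality, with $y'=y^*$ and $y\uparrow y^*$, gives "$\le$". In both cases the integrand is continuous in $x$, by Lemma 3. ∎

Ordering the mean of $q(\theta)$ shows that $r(\mu)\le C\,\mathrm{Var}_\mu q(\theta)\le CV_2(\mu)$ for every belief.

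We next split $D_T$ into one-period terms. Let $\sigma$ be optimal for the belief $\mu$ over $T$ periods, let $g\in G$, and put $\nu=\mu g/\mu(g)$. Draw $\theta$ from $\nu$ and run $\sigma$. After $t$ observations, let $\mu_t$ and $\nu_t$ be the posteriors obtained from $\mu$ and $\nu$, so that $\nu_t\propto\mu_tg$. Let $y_t$ be the next order. Define
$$\begin{aligned}A_t&=J_{T-t-1}(\nu_t,y_t)-W_{T-t}(\nu_t), & B_t&=R(\nu_t,y^{BN}(\mu_t))-r(\nu_t),\\ \eta_t&=y^{BN}(\mu_t)-y^{BN}(\nu_t), & e_t&=\beta_{T-t-1}(\mu_t)+\beta_{T-t-1}(\nu_t).\end{aligned}$$

**Lemma 4.** *For $l\le T$ and $t<T$,*
$$\frac{D_T(\mu;g)}{\mu(g)}=\sum_{t<l}EA_t+E\,\frac{D_{T-l}(\mu_l;g)}{\mu_l(g)}, \tag{9}$$
$$|A_t-B_t|\le Ce_t(|\eta_t|+e_t),\qquad 0\le A_t\le C_gV_2(\nu_t)^2. \tag{10}$$
*In addition, $\beta_T(\mu)\le CTV_4(\mu)$ for every belief $\mu$.*

**Proof.** The left side of (9) is $L(\sigma,\nu)-W_T(\nu)$. Iterating (3) gives (9), because the continuation of $\sigma$ is optimal for $\mu_l$.

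Let $y'$ minimize $J_{T-t-1}(\nu_t,\cdot)$. By Proposition 1, $y_t$ and $y'$ are within $Ce_t$ of $y^{BN}(\mu_t)$ and $y^{BN}(\nu_t)$ respectively. On $K$ we have $|\partial_yR(\nu_t,y)|\le C|y-y^{BN}(\nu_t)|$. So $R(\nu_t,y_t)-R(\nu_t,y')$ differs from $B_t$ by at most $Ce_t(|\eta_t|+e_t)$. The two continuation costs differ by at most $e_t|y_t-y'|$. This proves the first inequality in (10).

At $y=y^{BN}(\mu_t)$, the equation $M_{\mu_t}(y)=k$ reads
$$M_{\nu_t}(y)-k=-\,\mathrm{Cov}_{\nu_t}\big(F(y|\cdot),1/g\big)\big/\nu_t(1/g). \tag{11}$$
Thus $|\eta_t|\le C_gV_2(\nu_t)$. Also $B_t\le C\eta_t^2$ and $e_t\le C[r(\mu_t)+r(\nu_t)]\le C_gV_2(\nu_t)$. The second inequality in (10) follows.

Let $\bar\theta$ be the mean of $\mu$. Then
$$EV_2(\nu_t)^2\le E\int|\theta-\bar\theta|^4d\nu_t=\int|\theta-\bar\theta|^4d\nu\le C_gV_4(\mu).$$
Taking $l=T$ in (9) gives $D_T(\mu;g)\le C_gTV_4(\mu)$. For $y'\in K$, the normalization of $\mu S_{y'}$ has fourth central moment at most $CV_4(\mu)$. The right inequality in (8) now gives the last assertion. ∎

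## 3 The Key Result

By (7), we must evaluate $D_T$ at a concentrated posterior. The terms $B_t$ can be computed by Taylor expansion. The difficulty is that, over a long horizon, both $\eta_t$ and $e_t$ are of order $1/n$. The error bound in (10) is then as large as the main term.

We proceed in two stages. Proposition 2 evaluates $D_T$ up to an error that grows only linearly in the gradient of $g$. Proposition 3 shows that the limiting error is harmonic for the random walk of scores, and so must vanish. It uses the following theorem of Choquet and Deny (1960).

**Lemma 5.** *Let $\xi$ be a random vector whose support generates a dense subgroup of $\mathbb R^d$. If $u$ is bounded and continuous and $u(a)=Eu(a+\xi)$ for all $a$, then $u$ is constant.*

Fix an interior point $\theta^\circ$ of $\Theta$. In the asymptotic arguments, constants may also depend on it. Write
$$q^\circ=q(\theta^\circ),\qquad f^\circ=f(q^\circ|\theta^\circ),\qquad b=\nabla F(q^\circ|\theta^\circ),\qquad \Omega=\Omega(\theta^\circ,q^\circ),$$
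$$Q(a)=\frac{(b^\top\Omega^{-1}a)^2}{2f^\circ},\qquad \kappa=\frac{b^\top\Omega^{-1}b}{2f^\circ}.$$
For a belief $\mu$, both $|M_\mu(q^\circ)-k|$ and $r(\mu)$ are at most $C\int|\theta-\theta^\circ|\,d\mu$. By Proposition 1, every optimal or myopic order $y$ at $\mu$ therefore satisfies
$$|y-q^\circ|\le C\int|\theta-\theta^\circ|\,d\mu. \tag{12}$$

We consider sequences indexed by $j$, with $n=n_j\to\infty$, and usually suppress the index.

**[Regular Sequence]** *A sequence of beliefs $\mu$ is regular if, for some $\theta_j\to\theta^\circ$, the law of $\sqrt n(\theta-\theta_j)$ under $\mu$ converges weakly to $\mathcal N(0,\Omega^{-1})$ and has bounded sixth moments.*

If $\mu$ is regular and $g_j\to g$ in $G$, then $\mu(g_j)\to g(\theta^\circ)$ and $\mu g_j/\mu(g_j)$ is regular. Indeed, the reweighting factor is bounded, and it tends to 1 uniformly on bounded sets of the rescaled variable.

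The next lemma adapts the usual Bernstein–von Mises argument (van der Vaart 1998, Chapter 10) to adaptive censoring.

**Lemma 6.** *i) Let $\mu$ be regular, let $g_j\to g$ in $G$, and put $a=\nabla\log g(\theta^\circ)$. Use the notation of Lemma 4, with $g_j$ in place of $g$ and any horizons $T$. Then $E[n^3V_2(\nu_t)^3]$ and $E[n^2V_4(\nu_t)]$ are bounded uniformly in $j$ and $t$. If $t\le T$ and $t/n\to v<\infty$, then in probability*
$$nr(\nu_t)\to\frac{\kappa}{1+v},\quad nr(\mu_t)\to\frac{\kappa}{1+v},\quad n\eta_t\to\frac{b^\top\Omega^{-1}a}{f^\circ(1+v)},\quad n^2B_t\to\frac{Q(a)}{(1+v)^2}. \tag{13}$$

*ii) Let $\pi_1$ have a continuous density that is positive at $\theta^\circ$. Let the true parameter be $\theta^\circ$, and use optimal policies for any horizons $N_j\ge n_j$. Then $\pi_n$ is regular in probability, in the following sense. There are random $\theta_j\to\theta^\circ$ in probability such that the posterior law of $\sqrt n(\theta-\theta_j)$ has sixth moment $O_P(1)$ and bounded-Lipschitz distance $o_P(1)$ from $\mathcal N(0,\Omega^{-1})$.*

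**Proof.** [*Step 1*] Let $\ell_t$ be the log-likelihood of $t=O(n)$ observations under any policy with orders in $K$. Let the true parameter $\theta'$ be near $\theta^\circ$. By (A2), the one-period scores are martingale differences with bounded variances. The one-period Hessians have conditional means $-\Omega(\theta',y_i)$ and bounded variances. The third derivatives have envelopes with bounded means. Taylor's theorem gives, uniformly for bounded $z$,
$$\ell_t(\theta'+z/\sqrt n)-\ell_t(\theta')=z\cdot Y-\tfrac12z^\top\Big[\frac1n\sum_{i<t}\Omega(\theta',y_i)\Big]z+o_P(1),\qquad Y=O_P(1). \tag{14}$$
These estimates are uniform in $\theta'$ and in the policy.

[*Step 2*] We prove i). The sequence $\nu$ is regular, say with centers $\theta_j$. Posterior integrals are martingales, so $E\int n^3|\theta-\theta_j|^6d\nu_t$ is bounded. This gives the stated moment bounds. Since $\mu_t\le C_g\nu_t$, (12) also gives $\sup_iE|y_i-q^\circ|\to0$.

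Apply (14) conditionally on the true parameter, which is $\theta_j+O_P(n^{-1/2})$. The matrix in brackets tends to $v\Omega$ in probability. On bounded sets, the law of $z=\sqrt n(\theta-\theta_j)$ under $\nu_t$ is therefore proportional to its law under $\nu$ multiplied by
$$\exp\{z\cdot Y'-v\,z^\top\Omega z/2+o_P(1)\},\qquad Y'=O_P(1).$$
Without the $o_P(1)$ term, this factor turns $\mathcal N(0,\Omega^{-1})$ into a normal law with covariance $\Sigma=\Omega^{-1}/(1+v)$, whatever the value of $Y'$. The sixth moment bound makes the contribution of large $z$ to the posterior mass and first two moments uniformly small in probability. Hence $n\,\mathrm{Cov}_{\nu_t}(\theta)\to\Sigma$ in probability. The same holds for $\mu_t$, since $1/g_j$ is bounded above and below and is asymptotically constant on this scale.

The ratio $\rho(y,\theta)/(y-q(\theta))^2$ is bounded above and below on $K\times\Theta$, and it tends to $f^\circ/2$ at $(q^\circ,\theta^\circ)$. Also $\nabla q(\theta^\circ)=-b/f^\circ$. Thus $nr(\nu_t)$ and $nr(\mu_t)$ tend to $b^\top\Sigma b/(2f^\circ)$. Next, $n$ times the right side of (11) tends to $b^\top\Sigma a$. Between the two myopic orders, $M_{\nu_t}'$ tends uniformly to $f^\circ$. So $n\eta_t\to b^\top\Sigma a/f^\circ$ and $B_t=(f^\circ/2+o_P(1))\eta_t^2$. This proves (13).

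[*Step 3*] We prove ii). Let $\hat\theta_t=\Psi(t^{-1}\sum_{i\le t}Z_i)$, which is observable because all orders lie in $K$. Hoeffding's inequality gives
$$P_\theta\big(\sqrt t\,|\hat\theta_t-\theta|\ge x\big)\le Ce^{-x^2/C}\qquad(\theta\in\Theta,\ x\ge0). \tag{15}$$
Let $\Lambda_t(z)$ be the likelihood ratio of $\theta^\circ+z/\sqrt t$ to $\theta^\circ$, set to zero outside $\Theta$. For the event $\mathcal E=\{\sqrt t\,|\hat\theta_t-\theta^\circ|\le A\}$, a change of measure and (15) give
$$E_{\theta^\circ}[\mathbf 1_{\mathcal E}\Lambda_t(z)]\le Ce^{-(|z|-A)_+^2/C}.$$
The event has probability close to 1 for large $A$, so $\int|z|^6\Lambda_t(z)\,dz=O_P(1)$. By (14) with $n=t$, the integral $\int_{|z|\le1}\Lambda_t(z)\,dz$ is bounded away from zero in probability.

The prior density is bounded, and it is bounded below near $\theta^\circ$. The posterior sixth moment of $\sqrt t(\theta-\theta^\circ)$ is therefore $O_P(1)$, uniformly over the policies. By (12), $E|y_t-q^\circ|\to0$ as $t\to\infty$, uniformly over horizons and optimal policies. For $t=n-1$ and $\theta'=\theta^\circ$, the matrix in (14) thus tends to $\Omega$. Continuity of the prior density now gives ii), with $\theta_j=\theta^\circ+\Omega^{-1}Y/\sqrt n$. ∎

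In the next two propositions, $\mu$ is regular, $T\ge1$, $T/n\to\tau\in[0,\infty]$, and
$$w=\frac1n-\frac1{n+T}.$$

**Proposition 2.** *Let $g_j\to g$ in $G$, with $g(\theta^\circ)=1$ and $\nabla g(\theta^\circ)=a$. Then*
$$\limsup_j\Big|\frac{D_T(\mu;g_j)}{w}-Q(a)\Big|\le C(1+|a|),$$
*where $C$ does not depend on $g$. If $\tau=0$, the left side is zero.*

**Proof.** Let $t<T$ with $t/n\to v<\infty$. Proposition 1 and (13) give $ne_t\le C/(1+v)+o_P(1)$, with $C$ independent of $g$. By (10) and Lemma 6, the variables $n^2A_t$ are bounded in $L^{3/2}$, so they are uniformly integrable. Combining (10) with (13) gives
$$\limsup_j\Big|n^2EA_t-\frac{Q(a)}{(1+v)^2}\Big|\le\frac{C(1+|a|)}{(1+v)^2}. \tag{16}$$
Note that
$$n\sum_{t<l}EA_t=\int_0^{l/n}n^2EA_{\lfloor vn\rfloor}\,dv,\qquad nw\to\int_0^\tau\frac{dv}{(1+v)^2},$$
and that the first integrand is uniformly bounded.

If $0<\tau<\infty$, take $l=T$ in (9) and integrate (16), using Fatou's lemma. If $\tau=\infty$, take $l=\lfloor An\rfloor$. By Lemma 3, (13) and uniform integrability, $n$ times the remainder in (9) has upper limit at most $C_g/(1+A)$. Now let $A\to\infty$.

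If $\tau=0$, the last assertion of Lemma 4 gives $ne_t\le C_g\,nTV_4(\nu_t)\to0$ in probability. So $n^2EA_t\to Q(a)$ for every choice of $t=t_j<T$, and hence uniformly in $t<T$. Since $w\sim T/n^2$, (9) with $l=T$ completes the proof. ∎

**Proposition 3.** *If $g_j\to g$ in $G$, then*
$$D_T(\mu;g_j)/w\ \to\ g(\theta^\circ)\,Q(\nabla\log g(\theta^\circ)).$$

**Proof.** By Proposition 2 and homogeneity, we may assume $\tau>0$. Then $r(\mu)/w$ is bounded. Fix optimal policies $\sigma$ for $\mu$, and put $\Phi_j(g)=D_T(\mu;g)/w$. By Lemma 3 these functions are locally bounded and locally Lipschitz, uniformly in $j$. So we may take $g_j=g$.

Let $g_a(\theta)=\exp(a\cdot(\theta-\theta^\circ))$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\Phi_j(g_a)$ converges for all $a$ to a continuous function $\Phi(a)$. It suffices to prove the claim along such a subsequence. We have
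$$\Phi\ge0,\qquad\Phi(0)=0,\qquad|\Phi(a)-Q(a)|\le C(1+|a|), \tag{17}$$
the last by Proposition 2.

[*Step 1*] We show that $\Phi_j(g)\to g(\theta^\circ)\Phi(\nabla\log g(\theta^\circ))$ for every $g\in G$.

Normalize so that $g(\theta^\circ)=1$, and let $a=\nabla g(\theta^\circ)$. Let $\sigma'$ be optimal for $\mu g$, and put $\Delta(u)=L(\sigma,\mu u)-L(\sigma',\mu u)$. Then $\Delta(g)\ge0\ge\Delta(1)$. Call $u\in C^s(\Theta)$ *flat* if $u$ and $\nabla u$ vanish at $\theta^\circ$. For flat $u\ge0$ and any $A>0$,
$$\begin{aligned}A\Delta(u)&\le\Delta(g+Au)\le D_T(\mu;g+Au),\\ -A\Delta(u)&\le-\Delta(1+Au)\le D_T(\mu g;(1+Au)/g).\end{aligned}$$
At $\theta^\circ$, the functions $g+Au$ and $(1+Au)/g$ have value 1 and gradients $a$ and $-a$. Apply Proposition 2 to $\mu$ and to the normalization of $\mu g$. It bounds the upper limits of both right sides, divided by $w$, by a number that does not depend on $A$. Hence $\Delta(u)=o(w)$.

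Every flat function is a difference of two nonnegative flat functions, as one sees by adding a large multiple of $|\theta-\theta^\circ|^2$. So $\Delta(u)=o(w)$ for all flat $u$. The same holds with $\sigma'$ replaced by a policy $\sigma''$ that is optimal for $\mu g_a$.

Now take the flat function $u=g-g_a$. Optimality gives
$$L(\sigma',\mu u)\le W_T(\mu g)-W_T(\mu g_a)\le L(\sigma'',\mu u).$$
Both outer terms equal $L(\sigma,\mu u)+o(w)$. By (4), $\Phi_j(g)-\Phi_j(g_a)\to0$, as claimed.

[*Step 2*] Let $\xi$ be the score, under $\theta^\circ$, of an observation censored at $q^\circ$. We show that $E\Phi(a+\xi)-\Phi(a)=\kappa$ for all $a$, by computing the value of one observation in two ways.

Put $\mu'=\mu g_a$, and let $y$ minimize $J_T(\mu',\cdot)$. Linearity of $L$ and (3) give
$$\begin{aligned}\int_0^yD_T(\mu;g_af_x)\,dx+D_T(\mu;g_aS_y)-D_T(\mu;g_a)&=W_T(\mu')-I_T(\mu',y)\\&=R(\mu',y)-[W_{T+1}(\mu')-W_T(\mu')].\end{aligned} \tag{18}$$
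By (12), $y\to q^\circ$. By Lemma 3, $\Phi_j(g_af_x)$ is dominated by a multiple of the integrable function $H_s(x)^{s+1}\bar f(x)$. Step 1 then shows that the left side of (18), divided by $w$, tends to $E\Phi(a+\xi)-\Phi(a)$.

For the right side, note that $\mu'$ has mass tending to 1 and a regular normalization, so we may treat it as a belief. Proposition 1 gives $y-y^{BN}(\mu')=O(1/n)$. Hence $nR(\mu',y)\to\kappa$ by (13).

One may follow an optimal $T$-period policy and then order $y^{BN}(\mu'_t)$ in an extra period, for any $t\le T$. So $W_{T+1}(\mu')-W_T(\mu')\le Er(\mu'_t)$ under that policy. Conversely, the first $T$ periods of an optimal $(T+1)$-period policy cost at least $W_T(\mu')$. So $W_{T+1}(\mu')-W_T(\mu')\ge Er(\mu'_T)\ge0$ under the latter policy.

Apply Lemma 6 i) with $g=1$. Take $t=T$ if $\tau<\infty$. Otherwise take $t=\lfloor An\rfloor$ and let $A\to\infty$. In either case,
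$$n[W_{T+1}(\mu')-W_T(\mu')]\to\kappa/(1+\tau).$$
Since $nw\to1-1/(1+\tau)$, the right side of (18), divided by $w$, tends to $\kappa$.

[*Step 3*] Let $\psi=\Phi-Q$. Since $\xi$ has mean zero and covariance $\Omega$, we have $EQ(a+\xi)-Q(a)=\kappa$. By Step 2, $\psi(a)=E\psi(a+\xi)$.

The support of $\xi$ generates a dense subgroup of $\mathbb R^d$. Indeed, the closure of that subgroup contains the differences
$$\nabla\log f(x|\theta^\circ)-\nabla\log f(x'|\theta^\circ),\qquad 0<x,x'<q_-.$$
These form a connected set containing 0. They therefore lie in the identity component of the closure, which is a linear subspace. By (A3) they span $\mathbb R^d$.

For small $\delta\in\mathbb R^d$, apply (5) to the measure $\mu g_a$ and the function $\delta\cdot(\theta-\theta^\circ)$. Dividing by $w$ and using Step 1 gives
$$0\le\Phi(a+\delta)+\Phi(a-\delta)-2\Phi(a)\le\frac{2\kappa}{\lim nw}\qquad\text{for all }a.$$
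Thus $a\mapsto\psi(a+\delta)+\psi(a-\delta)-2\psi(a)$ is bounded and satisfies the hypotheses of Lemma 5. It is therefore constant.

The constant is zero, since otherwise $|\psi(l\delta)|$ would grow quadratically in the integer $l$, contrary to (17). A continuous function whose small second differences all vanish is affine. As $\psi(0)=0$, the function $\psi$ is linear. Finally, $Q+\psi\ge0$ near the origin forces $\psi=0$. Hence $\Phi=Q$, and Step 1 completes the proof. ∎

We can now prove the main theorem. Let $y_n^*$ be the order in period $n$ under any optimal policy for the $N$-period problem. At the same posterior $\pi_n$, write $y_n^{BN}=y^{BN}(\pi_n)$ and $M_n=M_{\pi_n}$.

**Theorem A.** *Assume (A1)–(A3) on the compact box $\Theta$.*

*i) There is a constant $C$, depending only on the demand family, $\Theta$ and $k$, such that for every prior, every $n\le N$ and every history,*
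$$0\le y_n^*-y_n^{BN}\le C\,\mathrm{Var}_{\pi_n}q(\theta).$$
*Also $y_N^*=y_N^{BN}$.*

*ii) Let the true parameter $\theta^\circ$ be interior to $\Theta$, and let the prior have a continuous density that is positive at $\theta^\circ$. Then as $n\to\infty$,*
$$\frac{M_n(y_n^*)-k}{1/n-1/N}\to\gamma(\theta^\circ)\qquad\text{and}\qquad\frac{y_n^*-y_n^{BN}}{1/n-1/N}\to\frac{\gamma(\theta^\circ)}{f(q(\theta^\circ)|\theta^\circ)}$$
*in $P_{\theta^\circ}$-probability, uniformly over all $N>n$ and all optimal policies.*

**Proof.** Part i) follows from Proposition 1, the bound $r(\mu)\le C\,\mathrm{Var}_\mu q(\theta)$, and $I_0=0$.

For ii), first take a regular sequence $\mu$, any $T\ge1$, and minimizers $y^*$ of $J_T(\mu,\cdot)$. By passing to subsequences we may assume that $T/n$ converges in $[0,\infty]$. By (12), $y^*\to q^\circ$. So $\mu S_{y^*}$ has mass tending to $1-k$ and a regular normalization, and $\lambda_{y^*}\to\lambda_{q^\circ}$ in $G$. Equation (7) and Proposition 3 give
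$$\frac{M_\mu(y^*)-k}{w}\to(1-k)\,\lambda(q^\circ|\theta^\circ)\,Q\big(\nabla\log\lambda(q^\circ|\theta^\circ)\big)=\gamma(\theta^\circ).$$
The mean value theorem then gives $(y^*-y^{BN}(\mu))/w\to\gamma(\theta^\circ)/f^\circ$.

These limits hold along every regular sequence. Consequently, for each tolerance and each $A<\infty$, there is $\delta>0$ with the following property. Suppose $n>1/\delta$ and $|\theta'-\theta^\circ|<\delta$. Suppose also that under a belief $\mu$, the law of $\sqrt n(\theta-\theta')$ has sixth moment at most $A$ and is within bounded-Lipschitz distance $\delta$ of $\mathcal N(0,\Omega^{-1})$. Then both ratios are within the tolerance of their limits, for every $T\ge1$ and every minimizer. If no such $\delta$ existed, the counterexamples would form a regular sequence.

By Lemma 6 ii), along any sequence of horizons and optimal policies, $\pi_n$ meets these conditions with probability arbitrarily close to 1, once $A$ and then $n$ are large. Taking $T=N-n$ proves ii). ∎

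## 4 The Effect of Learning on Stockouts

### 4.1 The Number of Stockouts Avoided

Averaged over the prior, the BN policy stocks out with probability exactly $1-k$ in each period. Theorem A tells us how many additional uncensored observations the optimal policy obtains.

**Theorem B.** *Assume (A1)–(A3), and let the prior have a continuous density on $\Theta$. Put $\bar\gamma=\int\gamma\,d\pi_1$. Under any optimal policy, the expected number of stockouts in $N$ periods, averaged over the prior, is*
$$(1-k)N-\bar\gamma\log N+o(\log N).$$

**Proof.** Given the past, the stockout probability in period $n$ is $1-M_n(y_n^*)$. For $n\ge2$, Theorem A i) gives
$$0\le n[M_n(y_n^*)-k]\le Cn\int|\theta-\hat\theta_{n-1}|^2\,d\pi_n .$$
By (15), the right side is bounded in $L^2$, uniformly in $n$ and $N$. Theorem A ii) applies at $\pi_1$-almost every parameter, and $\gamma$ is bounded. Hence
$$\sup_{N>n}\big|\,nE[M_n(y_n^*)-k]-\bar\gamma(1-n/N)\big|\to0\qquad(n\to\infty).$$
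Divide by $n$ and sum over $n<N$. ∎

### 4.2 Interpretation of the Constant

Ding and Puterman express the first-order condition as a newsvendor equation in which the penalty $p$ is raised by the marginal value of information $i$. In our notation, $(1-M_n(y_n^*))\,i=(p-h)(M_n(y_n^*)-k)$. Their expression for $i$ requires backward induction. Under the hypotheses of Theorem A ii), we obtain
$$i=\frac{p-h}{1-k}\,\big(\gamma(\theta^\circ)+o_P(1)\big)\Big(\frac1n-\frac1N\Big).$$

The following informal calculation explains the constant. It is in the spirit of approximate dual control (see Klenske and Hennig 2016) and is not part of the proof. The loss in period $t$ is about $b^\top(t\Omega)^{-1}b/(2f^\circ)$. By the hazard representation of Fisher information (Efron and Johnstone 1990), raising one order by $dy$ adds $f^\circ aa^\top dy$ to the information matrix, where $a=\nabla\log\lambda(q^\circ|\theta^\circ)$. This lowers the loss in period $t$ by about $\gamma\,dy/t^2$. Summing over $n<t\le N$ gives about $\gamma(1/n-1/N)\,dy$, which must balance the marginal cost $(M_n(y)-k)\,dy$.

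Suppose $d=1$ and $\partial_\theta\log f(x|\theta)$ is strictly increasing in $x$, which is a strict form of likelihood ratio ordering. Then $b<0$, and
$$\partial_\theta\log\lambda(q|\theta)=\partial_\theta\log f(q|\theta)-E_\theta[\partial_\theta\log f(X|\theta)\mid X\ge q]<0.$$
So $\gamma>0$. Under the hypotheses of Theorem A ii), the inequality $y_n^*\ge y_n^{BN}$ is then strict with probability tending to one, uniformly in $N>n$.

## 5 Examples

In each example the parameter lies in a compact box, and the prior and true parameter are as in Theorem A ii). The value of (2) is unchanged by a smooth reparametrization or a smooth increasing transformation of demand.

**Example 1.** Let demand be Weibull with known shape $\alpha$, so that $S(x|\theta)=e^{-\theta x^\alpha}$. Then $\Omega=k/\theta^2$, $b=-(1-k)\log(1-k)/\theta$ and $\partial_\theta\log\lambda=1/\theta$. Hence
$$\gamma=\frac12\Big[\frac{(1-k)\log(1-k)}{k}\Big]^2 .$$
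This depends only on the costs. At the fractiles $k=0.4$ and $k=2/3$ used by Ding and Puterman, it is approximately $0.294$ and $0.151$.

**Example 2.** Let $\log X$ be normal with unknown mean and known variance, and let $k=1/2$. We may compute with a standard normal variable censored at 0. Let $\varphi\approx0.3989$ be its density at 0. Then $b=-\varphi$, $\Omega=\frac12+2\varphi^2$ and $\partial_\theta\log\lambda=-2\varphi$. Hence
$$\gamma=\frac12\Big[\frac{2\varphi^2}{1/2+2\varphi^2}\Big]^2\approx0.076 .$$

**Example 3.** In Example 2, let the standard deviation also be unknown. The uncensored score becomes $(x,\,x^2-1)$, and
$$b=\begin{pmatrix}-\varphi\\0\end{pmatrix},\qquad\Omega=\begin{pmatrix}\frac12+2\varphi^2&-\varphi\\-\varphi&1\end{pmatrix},\qquad\nabla\log\lambda=\begin{pmatrix}-2\varphi\\-1\end{pmatrix}.$$
Hence
$$\gamma=\frac12\Big[\frac{3\varphi^2}{1/2+\varphi^2}\Big]^2\approx0.262 .$$
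The full-information order is the median, which does not depend on the standard deviation of $\log X$. Even so, not knowing that parameter multiplies the leading term of the excess stock by about 3.5.

## 6 Conclusion

For smooth, identifiable demand families on a compact parameter box, the excess of the optimal order over the myopic order is bounded by a multiple of the posterior variance of $q(\theta)$, whatever the prior and horizon. At an interior true parameter, and for a prior with a continuous density positive there, its leading term is the explicit expression (1). Three questions are left open:

i) A rate for the error in (1), and the order of the excess when $\gamma(\theta)=0$;

ii) Unbounded parameter sets, which the constants in Lemmas 1–3 do not cover;

iii) The corresponding formula when unsold stock is carried over.
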